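# PAC-Bayes & Error Curves: How Far Gaussian Weight Noise Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayes margin bound replaces a linear classifier by a stochastic one whose error probability is a function of the margin. We call this function the *error curve*. We ask what KL divergence a given curve costs in the worst dimension, allowing any prior on any hypothesis space that is fixed before the data distribution is known. There are two answers:

(1) For every continuous curve, as its margin scale $\gamma$ tends to zero, the optimal coefficient of $1/\gamma^2$ is that of Gaussian weight noise of *random scale*, followed by a one-dimensional decision rule.

(2) For curves with values in $[1/4,3/4]$ that vary only on margins in $[-1/2,1/2]$, the cost is a Besov seminorm of the curve, up to universal additive and multiplicative constants. A ramp of this kind with width $\gamma$ costs $\Theta(1/(\gamma^2\epsilon))$ at small accuracy $\epsilon$. Posteriors obtained by conditioning a prior need nearly $1/(\gamma\epsilon)^2$ as $\gamma\to0$.

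## 1 Introduction

Langford and Shawe-Taylor [7] turn a large margin classifier $\mathbf w$ into a stochastic classifier by conditioning an isotropic Gaussian prior on a halfspace with normal $\mathbf w$. They justify the prior by showing that it is the only rotationally invariant product distribution on weight vectors. They also note that the posterior is a matter of choice, and ask whether their argument can be improved.

This leaves much room for improvement. A prior need not be a product distribution, and it need not be supported on linear classifiers. It could use random projections, hashing or neural networks.

We show that at small margins all of this freedom amounts to two changes: drawing the noise level at random, and replacing the sign function by another one-dimensional rule. The first change can give a polynomial improvement. It also removes the additive slack from the margin bound of [7].

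The closest earlier results are of two kinds.

1. Results about *one margin*. Borell's inequality [3] shows that halfspaces are extremal at a single positive correlation. Jayram and Woodruff [6] prove communication lower bounds of order $\gamma^{-2}\ln(1/\epsilon)$.
2. Results about the *slope at zero*. Hadar, Liu, Polyanskiy and Shayevitz [5] find the largest Fisher information that a short message can carry about a small correlation.

Our result describes the whole set of attainable curves, including the constraints that link different margins. As in [5], one ingredient is strong data processing. Naor and Regev [12] prove a universality theorem of a similar flavor for Grothendieck's constant.

The margin bounds of [4, 8] are tight up to constants, but they concern the true error of $\mathbf w$ and do not say which posteriors exist. Livni and Moran [9] limit PAC-Bayes bounds when there is no margin.

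We first state the exact small margin cost, then prove the simulation theorem behind it, and finally treat fixed margins.

## 2 PAC-Bayes Bound Implies Gaussian Noise

### 2.1 Notation and theorem

Weights $\mathbf w$ and examples $\mathbf x$ are unit vectors in $\mathbb R^N$. We usually absorb the label into the example, so that the margin is $\rho=\langle\mathbf w,\mathbf x\rangle$. Let $\mathcal N=N(0,I)$, let $g$ be a standard normal variable, and let $\bar F(t)=\Pr(g>t)$. The letters $c,C$ denote positive universal constants.

A **scheme** consists of a standard Borel space $\mathcal H$, a prior $P$ on $\mathcal H$, a measurable family of posteriors $Q_{\mathbf w}$, and a measurable loss $f(h,\mathbf x)\in[0,1]$. It **$\epsilon$-realizes** a curve $\ell$ if

$$\big|E_{h\sim Q_{\mathbf w}}f(h,\mathbf x)-\ell(\langle\mathbf w,\mathbf x\rangle)\big|\le\epsilon\qquad\text{for all }\mathbf w,\mathbf x.$$

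When $h$ is a classifier, we average over the two labeled examples that $\mathbf x$ represents:

$$f(h,\mathbf x)=\tfrac12 1[h(\mathbf x)\ne1]+\tfrac12 1[h(-\mathbf x)\ne-1].\tag{1}$$

General losses also cover the margin violations used in Theorem 4.3 of [7].

The dimension-free cost of a curve is

$$K(\ell,\epsilon)=\sup_N\ \inf_{\text{schemes that }\epsilon\text{-realize }\ell}\ \sup_{\mathbf w}\mathrm{KL}(Q_{\mathbf w}\|P).$$

Define $K_\infty$ in the same way with $\ln\|dQ_{\mathbf w}/dP\|_\infty$ in place of KL. The two divergences agree when $Q_{\mathbf w}$ is $P$ conditioned on an event, as it is in [7].

A **Gaussian scheme** is given by a random scale $\mu\ge0$ and a rule $u(\mu,t)\in[0,1]$. Its hypotheses are pairs $(\mu,\hat{\mathbf w})$, and its loss is $u(\mu,\langle\hat{\mathbf w},\mathbf x\rangle)$. The scale has the same law under prior and posterior. Given $\mu$, the prior on $\hat{\mathbf w}$ is $\mathcal N$ and the posterior is the shifted Gaussian $N(\mu\mathbf w,I)$, as in [11]. In every dimension the KL divergence, or *cost*, is $E\mu^2/2$, and the curve is

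$$\rho\mapsto E\,u(\mu,\mu\rho+g).$$

We call this a **Gaussian curve**, and regard it as a function on $\mathbb R$. Mixtures of Gaussian curves are Gaussian curves.

Let $\Gamma(\ell,\epsilon)$ be the infimum of $E\mu^2/2$ over Gaussian curves within $\epsilon$ of $\ell$ on $\mathbb R$. Let $\Gamma_\infty(\ell,\epsilon)$ be the same infimum with $\mu$ deterministic. Either may be infinite.

**Theorem 2.1** *Let $\ell:\mathbb R\to[0,1]$ be continuous, let $\epsilon\ge0$, and put $\ell_\gamma(\rho)=\ell(\rho/\gamma)$. Then*

$$\lim_{\gamma\to0}\gamma^2K(\ell_\gamma,\epsilon)=\Gamma(\ell,\epsilon).$$

*Moreover, for every $\epsilon'>\epsilon$,*

$$\limsup_{\gamma\to0}\gamma^2K_\infty(\ell_\gamma,\epsilon')\le\Gamma_\infty(\ell,\epsilon)\le\liminf_{\gamma\to0}\gamma^2K_\infty(\ell_\gamma,\epsilon).$$

### 2.2 Discussion

The theorem reduces a search over all priors in all dimensions to a problem about Gaussian smoothing on the line. No constant factor is lost, and the curve need not be monotone.

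If $\ell(-z)=1-\ell(z)$, the Gaussian scheme can be made into a classifier. Replace $u(\mu,t)$ by $\frac12(u(\mu,t)+1-u(\mu,-t))$, add a uniform $\xi\in[0,1]$ to the hypothesis, and predict $-1$ when $\xi<u(\mu,\langle\hat{\mathbf w},\mathbf x\rangle)$. Neither the cost nor the accuracy gets worse.

As a first example, every Gaussian curve has slope at most $E\mu/\sqrt{2\pi}$ in absolute value. Hence $\Gamma(\bar F,0)=1/2$, which matches the complexity term $\ln(1/\bar F(\mu))\sim\mu^2/2$ of [7].

The logistic curve $\ell(z)=1/(1+e^z)$ behaves differently. It equals $E\bar F(z/(2\kappa))$, where $\kappa$ has the Kolmogorov distribution [1]. Since $E\kappa^{-2}<\infty$, we have $\Gamma(\ell,0)<\infty$. But a curve of deterministic scale extends to an entire function, and the logistic curve has poles. Thus $\Gamma_\infty(\ell,0)=\infty$. The logistic curve can be realized exactly at cost $O(1/\gamma^2)$, but not by conditioning any prior.

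## 3 Main Full Result

The full result holds in every finite dimension and assumes no symmetry. Let $X\sim\mathcal N$, let $h\in\mathcal H$ be jointly distributed with $X$, and let $Z\sim\mathcal N$ be independent of both. For a measurable $f:\mathcal H\times\mathbb R^N\to[0,1]$, define

$$\psi(\rho)=E\,f\big(h,\ \rho X+\sqrt{1-\rho^2}\,Z\big).\tag{2}$$

**Theorem 3.1**

*(a) If the mutual information satisfies $I(X;h)\le K$, there is a Gaussian curve $\ell$ of cost at most $K$ such that*

$$|\psi(\rho)-\ell(\rho)|\le\sqrt{2K}\,\rho^2\qquad\text{whenever }\rho^2\le\tfrac12.$$

*If $f(h,-\mathbf x)=1-f(h,\mathbf x)$, its rule satisfies $u(\mu,-t)=1-u(\mu,t)$.*

*(b) Suppose $(X,h)$ has density at most $e^K$ with respect to $\mathcal N\otimes P$ for a probability measure $P$. For $0<\tau<1$, there is a Gaussian curve $\ell$ of deterministic scale $\mu_0=\sqrt{2K}+4\sqrt{\ln(1/\tau)}+1$ such that*

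$$|\psi(\rho)-\ell(\rho)|\le2\tau+\mu_0\rho^2\qquad\text{whenever }\rho^2\le\tfrac12.$$

The proof uses four standard facts.

- **Transport** [15]. Any law $p$ has a coupling $X\sim p$, $G\sim\mathcal N$ with $E\|X-G\|^2\le2\,\mathrm{KL}(p\|\mathcal N)$.
- **Entropy contraction** [2]. If $X\sim p$ and $|r|\le1$, the law of $rX+\sqrt{1-r^2}Z$ has divergence at most $r^2\,\mathrm{KL}(p\|\mathcal N)$ from $\mathcal N$.
- **Isoperimetry** [2]. If $a,b\ge0$ and $\mathcal N(A)\ge e^{-a^2/2}$, the closed $(a+b)$-neighborhood $A^{a+b}$ has measure at least $1-e^{-b^2/2}$.
- **Strassen's theorem** [14]. If $p(A)\le\mathcal N(A^r)+\tau$ for all closed $A$, some coupling has $\Pr(\|X-G\|>r)\le\tau$.

Optimal couplings for continuous costs can be chosen measurably in a parameter [16, Corollary 5.22].

We will write $X=G+V$, where $G$ is Gaussian and independent of $h$, and $V$ is short. The difficulty is that $V$ may depend on $G$ in an arbitrary way. The next lemma shows that this dependence is almost invisible at a small margin.

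**Lemma 3.2** *Let $G\sim\mathcal N$ be independent of $h$, let $V$ be any square integrable random vector, and let $Z\sim\mathcal N$ be independent of $(h,G,V)$. For $\rho^2\le1/2$, the total variation distance between the laws of*

$$\big(h,\ \rho(G+V)+\sqrt{1-\rho^2}\,Z\big)\qquad\text{and}\qquad(h,\ \rho V+Z)$$

*is at most $\rho^2\sqrt{E\|V\|^2}$.*

**Proof.** Take fresh independent $Z_1,Z_2\sim\mathcal N$ and divide the noise between $V$ and $G$:

$$U_1=\rho V+Z_1/\sqrt2,\qquad U_2=\rho G+\sqrt{1/2-\rho^2}\,Z_2.$$

The first law is that of $(h,U_1+U_2)$. Since $U_2\sim N(0,I/2)$, the second law is obtained by replacing $U_2$ with an independent copy. By Pinsker's inequality, the distance is at most $\sqrt{I(h,U_1;U_2)/2}$.

Because $G$ is independent of $h$,

$$I(h,U_1;G)=I(U_1;G\mid h)\le E\,\mathrm{KL}\big(N(\rho V,I/2)\,\|\,N(0,I/2)\big)=\rho^2E\|V\|^2.$$

Apply entropy contraction with $r=\sqrt2\rho$ to the conditional law of $G$ given $(h,U_1)$. This gives

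$$I(h,U_1;U_2)\le2\rho^2I(h,U_1;G)\le2\rho^4E\|V\|^2,$$

as required. ∎

**Proof of Theorem 3.1.** Let $p_h$ be the law of $X$ given $h$.

(a) We have $E\,\mathrm{KL}(p_h\|\mathcal N)=I(X;h)\le K$. Applying transport for each $h$ gives $X=G+V$ with $E\|V\|^2\le2K$. The conditional law of $G$ is $\mathcal N$ for every $h$, so $G$ is independent of $h$. By Lemma 3.2, $\psi(\rho)$ is within $\sqrt{2K}\rho^2$ of

$$\ell(\rho)=Ef(h,\rho V+Z).$$

Put $\mu=\|V\|$ and $\mathbf e=V/\|V\|$, using a fixed unit vector when $V=0$. Decompose $Z=g\mathbf e+Z_\perp$. Then $g$ is standard normal and independent of $(h,V,Z_\perp)$. Therefore

$$\ell(\rho)=E\,u(\mu,\mu\rho+g),\qquad u(s,t)=E\big[f(h,t\mathbf e+Z_\perp)\mid\mu=s\big].$$

This is a Gaussian curve of cost at most $K$. The symmetry claim holds because $Z_\perp$ is symmetric given $(h,V)$.

(b) Let $a(h)$ be the density of $h$ with respect to $P$. The event $a(h)<\tau$ has probability at most $\tau$. Outside this event, $p_h\le(e^K/\tau)\mathcal N$.

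For such an $h$, any set with $p_h(A)\ge\tau$ has $\mathcal N(A)\ge\tau^2e^{-K}$. Isoperimetry then gives $\mathcal N(A^{\mu_0-1})\ge1-\tau$. Thus Strassen's condition holds with $r=\mu_0-1$. An optimal coupling for the continuous cost $\min\{1,(\|X-G\|-r)_+\}$ therefore has $\Pr(\|X-G\|>\mu_0)\le\tau$. For the remaining $h$, use the independent coupling.

Let $V=X-G$ when this vector has norm at most $\mu_0$, and let $V=0$ otherwise. Then $X=G+V$ with probability at least $1-2\tau$. The argument in (a) gives the stated error, with a random scale $\mu\le\mu_0$. Finally, $\mu\rho+g$ has the same conditional law as

$$(\mu/\mu_0)(\mu_0\rho+g)+\sqrt{1-\mu^2/\mu_0^2}\;g',$$

where $g'$ is another standard normal. Averaging over $(\mu,g')$ inside the rule makes the scale deterministic. ∎

### 3.1 Proof of Theorem 2.1

**Upper bounds.** Replacing $\mu$ by $\mu/\gamma$ gives $K(\ell_\gamma,\epsilon)\le\Gamma(\ell,\epsilon)/\gamma^2$.

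For a deterministic scale $\mu=s/\gamma$, condition the posterior on $\langle\hat{\mathbf w},\mathbf w\rangle\le\mu+t$, where $t\ge0$ and $\bar F(t)\le\epsilon'-\epsilon$. This moves the curve by at most $\epsilon'-\epsilon$. The log density is then at most $\mu^2/2+\mu t+\ln2=(s^2/2+o(1))/\gamma^2$.

**From schemes to (2).** Given a scheme in dimension $N$, draw $h\sim Q_{X/\|X\|}$ and evaluate $f$ after normalizing its second argument. Call the resulting function (2) $\psi_N$. We have $I(X;h)\le\sup_{\mathbf w}\mathrm{KL}(Q_{\mathbf w}\|P)$.

As $N\to\infty$, the cosine of the angle between $X$ and $\rho X+\sqrt{1-\rho^2}Z$ converges in probability to $\rho$, uniformly in $\rho$. So if the scheme $\epsilon$-realizes a continuous curve $\lambda$, then

$$\sup_{|\rho|\le1}|\psi_N(\rho)-\lambda(\rho)|\le\epsilon+o_N(1),\tag{3}$$

where the last term depends only on $\lambda$ and $N$.

**Lower bounds.** Suppose $\gamma_n\to0$ and $\gamma_n^2K(\ell_{\gamma_n},\epsilon)\to A<\infty$. For each $n$, choose a dimension in which the last term of (3), for $\lambda=\ell_{\gamma_n}$, is at most $1/n$. In that dimension choose a scheme with divergence at most $K_n=K(\ell_{\gamma_n},\epsilon)+1$.

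Apply Theorem 3.1(a) and substitute $\rho=\gamma_nz$. We get Gaussian curves $\lambda_n(z)=Eu_n(\mu_n,\mu_nz+g)$ of cost at most $A+o(1)$. For each fixed $z$ and all large $n$,

$$|\lambda_n(z)-\ell(z)|\le\epsilon+1/n+\sqrt{2K_n}\,\gamma_n^2z^2=\epsilon+o(1).$$

It remains to take a limit. Put $\xi_n=u_n(\mu_n,g)$. A change of measure gives

$$\lambda_n(z)=E[\xi_n\Lambda_n],\qquad\Lambda_n=\exp(z\mu_ng-z^2\mu_n^2/2).$$

The triples $(\mu_n,g,\xi_n)$ are tight, so a subsequence converges in law to some $(\mu,g,\xi)$. In the limit $\mu$ and $g$ are independent, and $E\mu^2/2\le A$.

For each $z$, the nonnegative variables $\Lambda_n$ and their limit $\Lambda$ all have mean one. Hence the $\Lambda_n$ are uniformly integrable, and $\lambda_n(z)\to E[\xi\Lambda]$. This limit is the Gaussian curve with rule $u(\mu,g)=E[\xi\mid\mu,g]$. It lies within $\epsilon$ of $\ell$, so $\Gamma(\ell,\epsilon)\le A$.

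For $K_\infty$, use Theorem 3.1(b) with $\tau=\gamma_n$. The rescaled scales are deterministic and tend to $\sqrt{2A}$, and the same limit argument applies. ∎

### 3.2 Further results

It is suggested in [7] that one let the training set choose the posterior. Theorem 3.1 limits this approach as well.

Fix margins $\rho_1,\ldots,\rho_m$ of either sign, with $\rho_i^2\le1/2$. Let $p_s$ be the density of $\frac1m\sum_iN(s\rho_i,1)$, and put

$$b(s)=\frac12\int\min\{p_s(t),p_s(-t)\}\,dt,\qquad e^*(K)=\inf\{E\,b(\mu):E\mu^2\le2K\}.$$

Among rules with $u(-t)=1-u(t)$, the least value of $\int up_s$ is $b(s)$. So Gaussian classifiers of cost at most $K$, tuned to this list of margins, have training error arbitrarily close to $e^*(K)$ on every sample with these margins.

**Theorem 3.3** *Let $K\ge0$ and $\eta>0$, and let $N$ be large enough in terms of $m$ and $\eta$. For every prior $P$ on classifiers there are a vector $\mathbf w$ and a sample of size $m$, with margins within $\eta$ of $\rho_1,\ldots,\rho_m$, on which every $Q$ with $\mathrm{KL}(Q\|P)\le K$ has training error*

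$$\hat e_Q\ \ge\ e^*(K)-\frac{\sqrt{2K}}m\sum_i\rho_i^2-\sqrt{\frac K{2m}}-\eta.$$

**Proof.** Draw independent $X,Z_1,\ldots,Z_m\sim\mathcal N$ and independent uniform labels $y_i$. Put

$$\mathbf w=X/\|X\|,\qquad Y_i=\rho_iX+\sqrt{1-\rho_i^2}Z_i,\qquad\mathbf x_i=y_iY_i/\|Y_i\|.$$

Call this sample $S$. Let $Q_S$ minimize the training error subject to the divergence constraint. It can be chosen measurably, since it need only reweight the $m+1$ level sets of the training error. Draw $h\sim Q_S$. Then

$$I(X;h)+I(S;h\mid X)=I(X,S;h)\le K.$$

Given $X$, the examples are independent. Hoeffding's lemma and the variational formula for KL therefore give

$$E\,\hat e_{Q_S}\ge\frac1m\sum_i\psi(\rho_i)-\sqrt{\frac K{2m}},$$

where $\psi$ uses the loss (1). By Theorem 3.1(a), including its symmetry claim,

$$\frac1m\sum_i\psi(\rho_i)\ge e^*(K)-\frac{\sqrt{2K}}m\sum_i\rho_i^2.$$

For large $N$, all margins are within $\eta$ of their targets with probability greater than $1-\eta$. Training errors lie in $[0,1]$, so some such outcome has $\hat e_{Q_S}\ge E\hat e_{Q_S}-\eta$. ∎

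For margins of order $\gamma$ and $K=O(\gamma^{-2})$, the two correction terms are $O(\gamma)$ and $O(1/(\gamma\sqrt m))$. When both are small, $e^*$ describes the optimal worst-case tradeoff between training error and divergence.

## 4 Smoothness Determines the Cost

We now give an explicit formula, up to constants, that does not require $\gamma\to0$.

### 4.1 Matching bounds

For a uniformly continuous $\ell:\mathbb R\to[0,1]$, define

$$\Delta_v\ell(\rho)=\ell(\rho-2v)-4\ell(\rho-v)+6\ell(\rho)-4\ell(\rho+v)+\ell(\rho+2v),$$

$$\omega(t)=\sup_{|v|\le t}\|\Delta_v\ell\|_\infty,\qquad B_\epsilon(\ell)=\int_0^\infty(\omega(t)-\epsilon)_+\,\frac{dt}{t^3}.$$

Here $B_0$ is the Besov seminorm of $\dot B^2_{\infty,1}$. We use the elementary inequality $\omega(nt)\le n^4\omega(t)$ for positive integers $n$.

**Theorem 4.1** *For every such $\ell$ and every $\epsilon\ge0$:*

*(a) If $\ell$ is constant on $(-\infty,-1/2]$ and on $[1/2,\infty)$, then $B_{16\epsilon}(\ell)\le C(K(\ell,\epsilon)+1)$.*

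*(b) If $\ell$ takes values in $[1/4,3/4]$, then $K(\ell,C\epsilon)\le\Gamma(\ell,C\epsilon)\le CB_\epsilon(\ell)$.*

Under both hypotheses, $K(\ell,0)+1$ and $B_0(\ell)+1$ agree up to constant factors. Any curve can be brought into the range required by (b) by answering with a fair coin half the time.

**Proof of (a).** Take a scheme in dimension $N$ that $\epsilon$-realizes $\ell$ with divergence at most $K$. Let $q(X,h)$ be the joint density with respect to $\mathcal N\otimes P$. Let $T_z$ be the operator that multiplies Hermite polynomials of degree $n$ in $X$ by $z^n$. Then $\psi_N(\rho)=\int q\,T_\rho f\,d\mathcal N\,dP$.

We use Weissler's theorem [17]: for $p\ge3$ and complex $z$, the operator $T_z$ is a contraction on $L^p(\mathcal N)$ whenever

$$|z|^2+\frac{p-2}{\sqrt{p-1}}\,|\mathrm{Im}\,z|\le1.$$

This region contains the disc of radius $1/(8\sqrt p)$ around every point of $J=[-3/4,3/4]$.

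For $k\ge1$, let $q_k=q\,1[k-1\le\ln_+q<k]$ and $a_k=\int q_k$. Since $\int q\ln_+q\le K+1/e$, we have $\sum_kka_k\le K+2$.

The function $\phi_k(z)=\int q_kT_zf$ is analytic in the unit disc, and $\psi_N=\sum_k\phi_k$ on $J$. Take $p=3k$. On the discs above, Hölder's inequality gives

$$|\phi_k(z)|\le\|q_k\|_{p/(p-1)}\le e^{k/p}a_k^{1-1/p}\le4(a_k+e^{-2k}).$$

For the last step, consider $a_k\ge e^{-p}$ and $a_k<e^{-p}$ separately.

Cauchy's estimate now bounds the fourth derivative of $\phi_k$ on $J$ by $Ck^2(a_k+e^{-2k})$. Let $\omega_N$ be the analogue of $\omega$ for $\psi_N$, using only differences whose five points lie in $J$. Then

$$\omega_N(t)\le C\sum_k(a_k+e^{-2k})\min\{1,k^2t^4\}.$$

Since $\int_0^\infty\min\{1,k^2t^4\}t^{-3}dt=k$, it follows that

$$\int_0^\infty\omega_N(t)\,t^{-3}dt\le C(K+1).$$

For $t\le1/16$, every nonzero difference of $\ell$ with step at most $t$ uses only points of $J$. Hence (3) gives $(\omega(t)-16\epsilon)_+\le\liminf_N\omega_N(t)$. Apply Fatou's lemma with $K=K(\ell,\epsilon)+1$. The range $t>1/16$ contributes only a constant. ∎

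**Proof of (b).** We expand $\ell$ over scales and sample one term, in the manner of randomized multilevel estimators [13]. Let $H_t\ell(\rho)=E\ell(\rho+tg)$, and put

$$A_t=\tfrac13(4H_t-H_{2t})=H_tM_t,\qquad M_t=\tfrac13(4I-H_{\sqrt3t}).$$

These operators commute and preserve constants, and $M_t$ has norm at most $5/3$ on bounded functions. Since $\ell-A_t\ell=\frac16E\Delta_{tg}\ell$,

$$\|\ell-A_t\ell\|_\infty\le\tfrac16E(1+|g|)^4\,\omega(t)\le C\omega(t).\tag{4}$$

Let $t_j=2^{-j}t_0$, with $t_0$ chosen below. Let $n$ be the last index $j\ge1$ with $\omega(t_j)>2\epsilon$. Take $n=0$ if there is none, and $n=\infty$ if all indices qualify. By (4), $A_{t_n}\ell$ is within $C\epsilon$ of $\ell$. When $n=\infty$ it denotes the uniform limit, which is $\ell$ itself.

We have

$$A_{t_j}-A_{t_{j-1}}=A_{t_j}(I-A_{t_{j-1}})-A_{t_{j-1}}(I-A_{t_j}),$$

and both terms on the right have $H_{t_j}$ as a factor. Telescoping gives

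$$A_{t_n}\ell=\frac12+\sum_{j=0}^nH_{t_j}v_j.$$

Here $v_0=M_{t_0}(\ell-\frac12)$ has norm at most $5/12$, and $\|v_j\|_\infty\le C\omega(t_j)$ for $j\ge1$.

Fix any $B>B_\epsilon(\ell)$. For $1\le j\le n$ and $t\in[t_j,2t_j]$, we have $\omega(t_j)\le2(\omega(t)-\epsilon)$. Hence, for a universal $C_1$ and any $t_0$,

$$\sum_{j=1}^n\|v_j\|_\infty\,t_j^{-2}\le C_1B.$$

Choose $t_0^{-2}=12C_1B$. The numbers $\pi_j=2\|v_j\|_\infty$ then sum to at most $5/6+1/6=1$.

With probability $\pi_j$, use the scale $1/t_j$ and the rule $y\mapsto\frac12+v_j(t_jy)/\pi_j$, which takes values in $[0,1]$. With the remaining probability, use scale $0$ and the rule $\frac12$. This Gaussian curve equals $A_{t_n}\ell$. Its cost is $\sum_{j}\|v_j\|_\infty t_j^{-2}\le6C_1B$. ∎

### 4.2 What a random scale buys

Let $r(z)=\frac12-\frac14\max\{-1,\min\{1,z\}\}$ be a ramp, and let $r_\gamma(\rho)=r(\rho/\gamma)$.

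**Corollary 4.2** *For $0<\gamma\le1/2$ and $0<\epsilon\le c$,*

$$K(r_\gamma,\epsilon)=\Theta\!\left(\frac1{\gamma^2\epsilon}\right),\qquad\text{while}\qquad\liminf_{\gamma\to0}\gamma^2K_\infty(r_\gamma,\epsilon)\ge\frac c{\epsilon^2\ln^2(1/\epsilon)}.$$

**Proof.** For $r_\gamma$ we have $\omega(t)=\Theta(\min\{1,t/\gamma\})$, so the first claim follows from Theorem 4.1.

For the second, let $\lambda$ be a Gaussian curve of deterministic scale $s$ within $\epsilon$ of $r$. Differentiating the Gaussian kernel and applying Cauchy–Schwarz gives $|\lambda^{(k)}|\le s^k\sqrt{k!}\le(s\sqrt k)^k$.

Let $k$ be the least even integer that is at least $\ln(1/\epsilon)$, and let $t=48\sqrt k\,\epsilon$. For small $\epsilon$ we have $k\ge4$ and $kt\le4$. The $k$th central difference of $r$ at $z=1$ with step $t$ then has magnitude

$$\frac t4\binom{k-2}{k/2-1}\ge\frac{2^kt}{24\sqrt k}=2^{k+1}\epsilon.$$

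The same difference of $\lambda$ therefore has magnitude at least $2^k\epsilon$, and it is at most $(ts\sqrt k)^k$. Since $\epsilon^{1/k}\ge1/e$, we get $s\ge1/(24ek\epsilon)$. Now apply Theorem 2.1. ∎

A corner is thus polynomially expensive under every prior. A smooth step, on the other hand, can be realized exactly, even when it is exactly constant outside the margin. This is impossible at a deterministic scale, where every curve is analytic.

Theorem 4.3 of [7] compares $\hat e_\gamma+\epsilon$ with $e-\epsilon$. Here $\hat e_\gamma$ is the fraction of training margins below $\gamma$, and $e$ is the true probability of a nonpositive margin. An exactly flat curve lets us apply the same shift to both sides. Write $\mathrm{kl}$ for the divergence between two coins.

**Corollary 4.3** *Fix $0<\gamma\le1$ and $0<\eta\le1/4$. With probability at least $1-\delta$ over $m$ i.i.d. examples, every $\mathbf w$ with $e\ge\hat e_\gamma$ satisfies*

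$$\mathrm{kl}\big(\eta+(1-2\eta)\hat e_\gamma\,\big\|\,\eta+(1-2\eta)e\big)\le\frac{C\gamma^{-2}\ln\frac1\eta+\ln\frac{m+1}\delta}m.$$

**Proof.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1/4,3/4]$ and vanishes outside $(0,1)$. Put

$$\Psi(z)=\bar F\big(s(z-\tfrac12)\big),\qquad d(z)=(1-\chi(z))\big(1[z<\tfrac12]-\Psi(z)\big).$$

For $s^2=C\ln(1/\eta)$, both $|d|$ and $|d^{(4)}|$ are at most $\eta/2$. Thus $\lambda=\frac12+\frac{1-2\eta}{2\eta}d$ takes values in $[1/4,3/4]$ and has $B_0(\lambda)\le C$. By Theorem 4.1(b),

$$\ell=(1-2\eta)\Psi+2\eta\lambda=\eta+(1-2\eta)(\Psi+d)$$

is a Gaussian curve of cost at most $C\ln(1/\eta)$. Also $1[z\le0]\le\Psi+d\le1[z<1]$.

The PAC-Bayes theorem for $[0,1]$ losses [7, 10] states that, with probability at least $1-\delta$, every $Q$ has $\mathrm{kl}(\text{training loss}\,\|\,\text{true loss})\le(\mathrm{KL}(Q\|P)+\ln\frac{m+1}\delta)/m$. Apply it to the scheme realizing $\ell_\gamma$, and use the monotonicity of $\mathrm{kl}$. ∎

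After a union bound over dyadic $\eta$, we may take $\eta$ of order $\min\{1,\hat e_\gamma+1/(\gamma^2m)\}$. Apart from the additional $\ln(m+1)$ in the confidence term, this gives the rate that Larsen and Schalburg [8] proved by discretization and Rademacher complexity. That rate is theirs. The corollary shows that the original PAC-Bayes argument reaches it once the scale is random.

### 4.3 Discussion & Open Problems

The lower bounds here concern a single bounded loss and a prior that does not depend on the data distribution. They do not cover priors learned from part of the sample, or arguments that combine several PAC-Bayes inequalities.

The exact constant in Theorem 2.1 is for curves that change near margin zero. Near a nonzero margin, the side information scheme of [5] suggests that other priors do better, and we do not know the exact cost there.

It would also be useful to have an explicit version of Theorem 4.1 for curves that approach $0$ or $1$. Theorem 2.1 covers these curves, but only through the variational quantity $\Gamma$.
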